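# The Exact Trade-off Between Hessians and Communication Rounds in Covariance-Preconditioned Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated logistic regression in which the feature covariance stands in for the Hessian, as in the private optimizer DP-FC and its low-rank version by Koskela, Kulkarni and Raninen. For features of norm at most $1$ and parameters of norm at most $M$, their round bound contains a factor of order $e^{M}$, even when the covariance is known exactly. We determine how far this factor can be reduced. Suppose that the server is given the exact covariance and may request matrices, such as Hessians, in $r$ further rounds. For a small ridge parameter $\lambda$, the optimal number of rounds is $e^{\beta_rM}\log(1/\lambda)$, up to factors depending only on $r$, where $\beta_0=1/2$ and $\beta_{r+1}^2=\beta_r^2(1-\beta_r^2)$. The lower bound holds for deterministic protocols with exact answers, and for randomized protocols with bounded queries and small adversarial errors. The matching protocol uses only noisy sums.

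## 1 Introduction

In federated optimization with $p$ features, a gradient costs $p$ scalars and a Hessian costs $p^2$. Under differential privacy (DP), every Hessian also spends privacy budget. It is therefore attractive to estimate one matrix at the start and keep it. For logistic regression the classical choice is the feature covariance (Böhning and Lindsay, 1988), on which DP-FC is built (Mehta et al., 2023).

Koskela et al. (2026) replace this matrix by a private rank-$k$ estimate. For least squares, their number of rounds is governed by a tail condition number $\kappa_k$. For logistic regression with logits bounded by $M$, their bound is larger by the factor $\cosh^2(M/2)\approx e^M/4$, however good the estimate is. We ask how much of this factor is unavoidable, and how quickly it falls if the matrix may be refreshed a few times. We find the exact exponent for every number of refreshes.

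**Related Work on reusing Hessians.** The logistic Hessian changes by at most a factor $e^{s}$ over distance $s$ (Bach, 2010). Karimireddy et al. (2018) use such stability in trust-region methods, and Marteau-Ferey et al. (2019) use it to follow the regularization path. Carmon et al. (2020) minimize over a small ball with one Hessian and accelerated gradient steps, and need $\widetilde O(M^{2/3})$ balls, where $\widetilde O$ hides logarithms of the accuracy. Doikov et al. (2023) reuse Hessians for general functions with Lipschitz Hessian. Combining Hessian stability with the finite convergence of the ball-proximal method (Gruntkowska et al., 2025) gives the exponent $M/\sqrt{r+1}$ for our problem. Our protocol builds on these ideas and has a strictly smaller exponent for every $r$.

**Related Work on lower bounds.** Chain functions and resisting oracles go back to Nemirovski and Yudin (1983). Woodworth and Srebro (2016) use random embeddings to treat randomized algorithms. Ouyang and Squires (2021) construct logistic datasets that are hard for first-order methods. Second-order lower bounds (Arjevani et al., 2019) and gradient–Hessian trade-offs (Adil et al., 2025; Wu et al., 2026) have been studied for general smooth functions. Hazan et al. (2014) study the exponential dependence on $M$ in online and stochastic logistic regression. We know of no earlier lower bound for logistic regression that trades Hessians against rounds.

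### 1.1 Our Contributions

- **A lower bound with the exact exponent.** With the exact covariance and $r$ further matrix-valued rounds, $\Omega_r(e^{\beta_rM}\log(1/\lambda))$ rounds are necessary (Theorem 2). The other rounds may return gradients, blocks of Hessian–vector products and more general weighted sums. In particular, the covariance alone cannot take the factor $e^M$ below $e^{M/2}$.

- **A matching protocol.** Gradients and $r$ Hessians attain this bound (Theorem 4). The protocol minimizes over a sequence of spherical caps and takes each Hessian at a shrunken copy of the current iterate.

- **The cost of removing the exponential.** For deterministic protocols, a bound of the form $\mathrm{poly}(M)\log(1/\lambda)$ takes $\Theta(M^2/\log^2M)$ matrix-valued rounds (Corollary 5).

## 2 The Problem

The clients jointly hold $n$ records $(x,y)$ with $x\in\mathbb R^p$, $\|x\|\le1$ and $y\in\{\pm1\}$. The objective is
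$$
L(\theta)=\frac1n\sum_{(x,y)}\ell(y\,x^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad \ell(z)=\log(1+e^{-z}).
$$
Its minimizer is promised to satisfy $\|\theta_*\|\le M$. The server knows $n,p,\lambda,M$ and the covariance $\boldsymbol\Sigma=\frac1n\sum xx^\top$. It *succeeds* if it outputs $\widehat\theta$ with $\|\widehat\theta-\theta_*\|\le1/2$.

**Thin and full rounds.** In a round of width $m$, the server chooses $V\in\mathbb R^{p\times m}$ and any finite list of functions $\varphi:\mathbb R^m\times\{\pm1\}\to\mathbb R$. In a *thin* round it receives, for each $\varphi$,
$$
\frac1n\sum_{(x,y)}\varphi(V^\top x,y)\qquad\text{and}\qquad\frac1n\sum_{(x,y)}\varphi(V^\top x,y)\,x .
$$
In a *full* round it also receives $\frac1n\sum\varphi(V^\top x,y)\,xx^\top$. All choices may be adaptive.

A thin round can return gradients at $m$ points, or one step of a block power method on a Hessian. A full round can return Hessians at $m$ points. With inactive clipping and any preconditioner computed from $\boldsymbol\Sigma$, DP-FC uses only thin rounds of width one.

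**Inexact answers.** Answers are *$\nu$-accurate* if an adversary may change each returned quantity by at most $\nu\lambda$, in absolute value, Euclidean norm or spectral norm. This scale is natural because adding a fixed vector of norm $\nu\lambda$ to the gradient moves the minimizer by at most $\nu$. A protocol is *$R$-bounded* if always $\|V\|_F\le R$ and every $\varphi(\cdot,y)$ is $1$-Lipschitz.

## 3 Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Curvature.** The function $\ell''(z)=1/(4\cosh^2(z/2))$ is even and decreasing in $|z|$, and its logarithm is $1$-Lipschitz. Hence, for $s\ge0$,
$$
|z'|\le|z|+s\quad\Longrightarrow\quad \ell''(z')\ge e^{-s}\ell''(z).\tag{3.1}
$$

**The exponents.** Define $\beta_0=1/2$ and $\beta_{j+1}=\beta_j\sqrt{1-\beta_j^2}$.

| $r$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\beta_r$ | $1/2$ | $\sqrt3/4\approx0.433$ | $\sqrt{39}/16\approx0.390$ | $0.359$ | $0.316$ | $0.254$ |

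The recursion describes a spiral of right triangles with a common altitude $t$, in which each hypotenuse is a leg of the next triangle. Both of our bounds use this spiral.

**Lemma 1.** *For $t>0$, let $\rho_j=t/\beta_j$, $g_0=\rho_0=2t$, and $g_j=\beta_{j-1}\rho_j$ for $j\ge1$. Then, for $j\ge1$,*
$$
\rho_j^2=\rho_{j-1}^2+g_j^2,\qquad \frac{\rho_{j-1}g_j}{\rho_j}=t,\qquad \frac1{\rho_{j-1}^2}+\frac1{g_j^2}=\frac1{t^2},\qquad g_j\le\rho_{j-1}.
$$
*Moreover, $r+4\le\beta_r^{-2}\le r+4+\log(1+r/2)$.*

## 4 Lower Bound on the Number of Rounds

### 4.1 The Hard Dataset

A hard quadratic is a long chain of terms $(\theta_c-\theta_{c+1})^2$. A logistic loss can imitate it with *carrier* records in the directions $\mathbf e_c-\mathbf e_{c+1}$, but then the covariance exposes the whole chain. We therefore add *mask* records in the directions $\mathbf e_c+\mathbf e_{c+1}$. When carriers and masks have equal curvature, their cross terms cancel.

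At the optimum, the carriers have logits near $0$ and the masks have logits near $2t$. The masks are then weaker by a factor of about $e^{2t}$, and the chain transmits a signal over about $e^t$ links.

We join $r+1$ such chains. The last coordinate of each chain is a *gate* that separates the carriers from the masks in the next one. A full round can thus expose only one new chain.

The exponent comes from the norm that the gates require. If the earlier gates have total norm $\rho$ and the new gate has value $g$, unit features can have logits $t\pm t$ as soon as $\rho^{-2}+g^{-2}=t^{-2}$. This is the relation in Lemma 1. The remaining work, done in Appendix B, is to stop later records from revealing earlier gates.

### 4.2 The Bound

**Theorem 2.** *Let $r\ge0$ be an integer, $\beta_rM\ge4$, and $\lambda=1/n$.*

*(i) Suppose $\log n\ge C(r+1)(M+\log m)$. In some dimension $p=O(m\,e^{2\beta_rM}\log^2n)$, every deterministic protocol of width $m$ that uses at most $r$ full rounds and always succeeds on exact answers needs at least*
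$$
\frac{e^{\beta_rM}\log(1/\lambda)}{C(r+1)}
$$
*rounds in the worst case.*

*(ii) Let $R\ge M$ and $0<\nu\le1$, and suppose $\log n\ge C^{r+1}(M+\log(R/\nu))$. In some dimension, every $R$-bounded randomized protocol that uses at most $r$ full rounds and succeeds with probability at least $1/2$ on $\nu$-accurate answers needs at least*
$$
C^{-(r+1)}e^{\beta_rM}\log(1/\lambda)
$$
*rounds in the worst case.*

Repeating every record equally often changes neither $L$ nor the answers. The bounds therefore persist for arbitrarily large datasets at the same $\lambda$, and are not a consequence of privacy noise. Some smallness of $\lambda$ is necessary, since plain accelerated gradient descent needs only $\widetilde O(\lambda^{-1/2})$ rounds.

## 5 A Matching Protocol

### 5.1 One Hessian for a Spherical Cap

Take $t=\beta_rM$ in Lemma 1, so that $\rho_r=M$. Let $\theta_j$ minimize $L$ over the ball of radius $\rho_j$. If $\theta_{j-1}\ne\theta_*$, convexity places $\theta_j$ beyond the hyperplane tangent to the smaller ball at $\theta_{j-1}$. So we need only precondition a cap of the larger ball.

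**Lemma 3.** *Let $j\ge1$, let $\omega$ be a unit vector, and set*
$$
z_j=\Big(\rho_{j-1}-\frac{g_j^2}{\rho_{j-1}}\Big)\omega,\qquad \alpha_j=\frac{g_j\rho_j}{\rho_{j-1}}.
$$
*If $\|\theta\|\le\rho_j$ and $\omega^\top\theta\ge\rho_{j-1}$, then*
$$
e^{-\alpha_j}\,\nabla^2L(z_j)\preceq\nabla^2L(\theta)\preceq e^{2t-\alpha_j}\,\nabla^2L(z_j).
$$

For a target accuracy $\varepsilon$, put $\xi=\varepsilon\beta_r^2/24$. The protocol is as follows.

1. Run accelerated projected gradient descent on the ball of radius $\rho_0$, preconditioned by $\boldsymbol\Sigma/4+\lambda I$. Obtain a feasible $\widehat\theta_0$ within $\xi$ of $\theta_0$.
2. For $j=1,\dots,r$:
   - If $\|\widehat\theta_{j-1}\|<\rho_{j-1}-\xi$, stop.
   - Set $\omega=\widehat\theta_{j-1}/\|\widehat\theta_{j-1}\|$ and request $\nabla^2L(z_j)$.
   - With this preconditioner, minimize over $Q_j=\{\theta:\|\theta\|\le\rho_j,\ \omega^\top\theta\ge\rho_{j-1}-6\xi\}$. Obtain $\widehat\theta_j\in Q_j$ within $\xi$ of the minimizer.
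3. Output the last point computed.

### 5.2 Convergence Analysis

**Theorem 4.** *Let $M\ge1$ and $\lambda,\varepsilon\in(0,1]$. The protocol is deterministic and $M$-bounded, has width one, and uses at most $r$ full rounds. On $\nu$-accurate answers with $\nu\le\xi^2/(16M)$, it reaches $\|\widehat\theta-\theta_*\|\le\varepsilon$ within*
$$
C(r+1)\,e^{\beta_rM}\log\frac{2M(r+1)}{\lambda\varepsilon}
$$
*rounds.*

For $\varepsilon=1/2$, this matches Theorem 2(i) within a factor $O((r+1)^2)$. It matches Theorem 2(ii) within a factor depending only on $r$.

**Corollary 5.** *Fix $a>0$ and let $M$ be large. A deterministic protocol of fixed width that succeeds within $M^a\log(1/\lambda)$ rounds, in every dimension and for all small $\lambda$, needs $\Omega_a(M^2/\log^2M)$ full rounds. Conversely, $\lceil M^2/\log^2M\rceil$ full rounds allow success within $O(M^3\log(M/\lambda))$ rounds.*

**Remark 6 (Privacy).** Every release, including $\boldsymbol\Sigma$, is an average of per-record terms of Euclidean or Frobenius norm at most $1$. Treat $n$ as public, let $T$ be the round bound, and add Gaussian noise of standard deviation $\sqrt{T+1}/(n\mu)$. The protocol is then $\mu$-GDP for add/remove neighbors (Dong et al., 2022) and is compatible with secure aggregation. With probability $0.99$, all releases are $\nu$-accurate once $n\ge C\sqrt{T(p+\log T)}/(\mu\nu\lambda)$. We do not claim that this sample size is optimal.

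**Remark 7 (Low-rank preconditioners).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Sigma$, let $\Pi$ project onto its top $k$ eigenvectors, and put $\kappa_k=1+\lambda_{k+1}/\lambda$. For $H=\nabla^2L(z)-\lambda I$ we have $\|H^{1/2}(I-\Pi)\|^2\le\lambda_{k+1}/4$. By the triangle inequality, $P=\Pi H\Pi+(\lambda+\lambda_{k+1})I$ satisfies
$$
P/(2\kappa_k)\preceq\nabla^2L(z)\preceq2P .
$$
Each Hessian can therefore be replaced by a $k\times k$ projected release, as in the second stage of Koskela et al. (2026). With the exact subspace and fixed $r$, their factor $\kappa_ke^M$ becomes $\sqrt{\kappa_k}\,e^{\beta_rM}$.

Conversely, take the instances of Theorem 2, let $k$ be their dimension, and append zero coordinates. This shows that gradients and $r$ projected releases cannot achieve a smaller exponent, even when $\kappa_k=1$.

## 6 Conclusions

For logistic regression, the covariance allows the exponent $M/2$ and no smaller one. Refreshing it $r$ times lowers the exponent to exactly $\beta_rM$, which is about $M/\sqrt{r+4}$. Thus even a perfect covariance estimate leaves an exponential factor that only adaptive curvature information removes.

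Our randomized lower bound uses small adversarial errors. We have not proved it for exact answers, or for answers perturbed only by independent Gaussian noise. The dependence of the prefactor on $r$, and the exponents for the softmax loss, also remain open.

## A Proof of Lemma 1

We have $\rho_{j-1}^2/\rho_j^2=\beta_j^2/\beta_{j-1}^2=1-\beta_{j-1}^2$, which is the first identity. The second is $\rho_{j-1}\beta_{j-1}=t$, and the third follows from the first two. Since $\beta_{j-1}\le1/2$, we get $g_j\le\rho_j/2\le\rho_{j-1}$.

Finally, $s_j=\beta_j^{-2}$ satisfies $s_0=4$ and $s_{j+1}=s_j+1+1/(s_j-1)$. Hence $s_j\ge j+4$, and
$$
s_r\le r+4+\sum_{j<r}\frac1{j+3}\le r+4+\log(1+r/2).\qquad\square
$$

## B Proof of Theorem 2

### B.1 Coordinates and the Intended Minimizer

Fix integers $N\ge2$ and $d_1,\dots,d_{r+1}\ge1$, to be chosen later. In this appendix,
$$
t=\beta_r(M-1),\quad \tau=(1-1/M)\,t,\quad q=\frac1{\cosh\tau},\quad \delta=\frac1{\sqrt{(r+1)N}},\quad \Lambda=qN+M .
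$$
The assumption $\beta_rM\ge4$ gives $M\ge8$, $r+1\le M^2$, $\tau\ge\beta_rM-1\ge3$ and $q\le1/10$. Also $1/q\le e^M$ and $N\le e^\Lambda$. For $j\le r$, take $\rho_j,g_j$ from Lemma 1 with this $t$, and set $g_{r+1}=1$.

The standard basis of $\mathbb R^p$ has two kinds of elements:

- *chain coordinates* $\mathbf e_0,\dots,\mathbf e_{(r+1)N}$, among which $u_j=\mathbf e_{jN}$ are the *gates*;
- a set $Z_{c,i}$ of $d_i$ *decoy coordinates* for each $1\le i\le r+1$ and $(i-1)N<c\le(r+1)N$.

*Block* $c$ consists of $\mathbf e_c$ and all the sets $Z_{c,i}$. We write $x_c=\mathbf e_c^\top x$, and $x|_S$ for the projection of $x$ onto a set $S$ of coordinates. For $0\le i\le r+1$, let
$$
S_i=\{\mathbf e_c:c<iN\}\cup\bigcup_{c}\bigcup_{i'\le i}Z_{c,i'},\qquad H_{c,i}=\{\mathbf e_c\}\cup\bigcup_{i'>i}Z_{c,i'} .
$$
Thus $S_0=\emptyset$. The complement of $S_i$ consists of $u_i$ and the sets $H_{c,i}$ with $c>iN$.

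The intended minimizer $\bar\theta$ has value $g_j$ on $u_j$, value $\delta$ on the other chain coordinates, and value $0$ on the decoys. Hence $\|\bar\theta\|^2\le(M-1)^2+2\le M^2$, and $\bar\theta_c\ge\delta$ for all $c$.

For $\sigma=\pm1$, define
$$
a_1^\sigma=\frac{\tau(1+\sigma)}{g_0}u_0,\qquad a_i^\sigma=\frac{\tau}{\rho_{i-2}^2}\sum_{j\le i-2}g_ju_j+\frac{\sigma\tau}{g_{i-1}}u_{i-1}\quad(2\le i\le r+1).
$$
By Lemma 1,
$$
\|a_i^\sigma\|\le1-1/M,\qquad \bar\theta^\top a_i^\sigma=\tau(1+\sigma).\tag{B.1}
$$

### B.2 Auxiliary Lemma

A point that occurs with both labels contributes the loss $\psi(z)=\ell(z)+\ell(-z)$, with $\psi'(z)=\tanh(z/2)$. Put
$$
A(z)=\psi'(z)-\psi'(-z),\qquad B(z)=\psi'(2\tau+z)-\psi'(2\tau-z).
$$
We have $A(z)=2\tanh(z/2)$ and $\psi''(2\tau)=q^2/2$. Together with (3.1), this gives, for $0\le z\le1/2$,
$$
0.9z\le A(z)\le z,\qquad q^2z/2\le B(z)\le2q^2z .
$$

**Lemma B.1.** *Let $0<v_N\le e^{-6qN}/6$, and let $|\vartheta_l|\le q^2v_N^2$ for $1\le l\le N$. There are $v_N\le v_{N-1}\le\dots\le v_0\le e^{6qN}v_N$ such that, for $1\le l\le N$,*
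$$
A(v_{l-1}-v_l)-B(v_{l-1}+v_l)=\mathbf 1_{l<N}\big[A(v_l-v_{l+1})+B(v_l+v_{l+1})\big]+\frac{\vartheta_l}{v_l}.\tag{B.2}
$$

*Proof.* We solve for $v_{l-1}$ in the order $l=N,\dots,1$, maintaining
$$
v_l\le v_{l-1}\le(1+6q)v_l,\qquad A(v_{l-1}-v_l)\le5qv_l .
$$
In particular $v_l\le1/6$, so all arguments of $A$ and $B$ below lie in $[0,1/2]$.

If $l<N$, the invariant and $v_l\ge v_{l+1}+A(v_l-v_{l+1})$ give $A(v_l-v_{l+1})\le\frac{5q}{1+5q}v_l$. So, for every $l$, the right side of (B.2) lies between
$$
-q^2v_l\qquad\text{and}\qquad\Big(\frac{5q}{1+5q}+5q^2\Big)v_l .
$$
The left side is at most $-q^2v_l$ when $v_{l-1}=v_l$. It is at least $(0.9-6q^2)v_l$ when $v_{l-1}=2v_l$. Since $q\le1/10$, there is a solution $v_{l-1}\in[v_l,2v_l]$. It satisfies
$$
A(v_{l-1}-v_l)\le\Big(\frac{5q}{1+5q}+11q^2\Big)v_l\le5qv_l ,
$$
and hence $v_{l-1}-v_l\le6qv_l$. $\square$

### B.3 Construction of the Dataset

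Partition a multiset $X\subset\mathbb R^p$ into *$i$-classes* according to the value $b=x|_{S_i}$. Call $X$ *$i$-balanced* if every class has the following properties.

- **(B1)** The vector $b$ is supported on gates, and $\|b\|\le1-1/M$.
- **(B2)** If $i\ge1$, the class satisfies $\sum(x-b)=0$.
- **(B3)** The matrix $\sum(x-b)(x-b)^\top$ is diagonal, and its diagonal is constant on each $H_{c,i}$ with $c>iN$.

Start from $X_{r+1}=\emptyset$. For $i=r+1,\dots,1$, obtain $X_{i-1}$ from $X_i$ in three steps.

**Step 1 (mirror points).** For each $x\in X_i$, add the point obtained from $x|_{S_i}$ by negating its $u_{i-1}$ coordinate.

**Step 2 (chain points).** Write $c_l=(i-1)N+l$, and set
$$
v_N=\frac{\delta e^{-6qN}}{2M},\qquad w=\Big\lceil\frac{M(M+|X_i|)}{q^2v_N^2}\Big\rceil,\qquad \vartheta_l=\frac{\bar\theta_{c_l}}{w}\Big(\bar\theta_{c_l}+\sum_{x\in X_i}\psi'(x^\top\bar\theta)\,x_{c_l}\Big).
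$$
As long as $X_i$ lies in the unit ball, $|\vartheta_l|\le q^2v_N^2$, so Lemma B.1 supplies $v_0,\dots,v_{N-1}$. Put $f_l=(v_l/\bar\theta_{c_l})\,\mathbf e_{c_l}$, which has norm at most $1/(2M)$. Add $w$ copies of each point
$$
a_i^\sigma\pm(f_l+\sigma f_{l+1}),\qquad 0\le l<N,\quad\sigma=\pm1 .
$$
These are the carriers ($\sigma=-1$) and the masks ($\sigma=1$). Call the multiset obtained so far $X_i'$.

**Step 3 (decoy points).** Let $s_i=\lceil M^2|X_i'|\rceil$. For each $(i-1)$-class of $X'_i$, with value $b$, and each $c>(i-1)N$, let $\gamma$ be the sum of $x_c^2$ over the class. For each $z\in Z_{c,i}$, add $s_i$ copies of each of the two points $b\pm\sqrt{\gamma/(2s_i)}\,z$.

**Lemma B.2.** *Each $X_i$ lies in the unit ball, is $i$-balanced, and has at most $r+1-i$ classes. The points of $X_0\setminus X_i$ are supported on $S_i\cup\{u_i\}$.*

*Proof.* We use downward induction. Take an $i$-class of $X_i$ with $h$ points and value $b=b'+\kappa u_{i-1}$, where $b'=b|_{S_{i-1}}$. Together with its mirror points, it has mean $b'$. Its second moment about $b'$ is the matrix in (B3) plus $2h\kappa^2u_{i-1}u_{i-1}^\top$.

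The chain points have a common restriction $b''$ to $S_{i-1}$, and $a_i^\sigma-b''$ is a multiple of $u_{i-1}$. Their mean is $b''$ if $i\ge2$. Summing over both signs and over $\sigma$ cancels all cross terms. Their second moment about $b''$ is therefore diagonal, and it vanishes on $H_{c,i}$ for $c>iN$.

Each $(i-1)$-class of $X'_i$ is a union of these groups, so the number of classes grows by at most one. No point of $X_i'$ has an entry in any $Z_{c,i}$. Step 3 preserves the class means and diagonality, and copies the diagonal entry at $\mathbf e_c$ to every coordinate of $Z_{c,i}$. Since $H_{c,i-1}=H_{c,i}\cup Z_{c,i}$, this proves (B3) at level $i-1$.

The norm bounds follow from (B.1), $\|f_l\|\le1/(2M)$ and $\gamma\le|X_i'|$. The support claim is immediate from the three steps. $\square$

The dataset contains each point of $X_0$ once with each label. Let $G$ be the partial derivative, along $\mathbf e_0$ at $\bar\theta$, of
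$$
\sum_{x\in X_0}\psi(x^\top\theta)+\tfrac12\|\theta\|^2 .
$$
Then $|G|\le M+|X_0|$. Add $s=\lceil(1+e^M)(M+|X_0|)\rceil$ copies of a record $(a\mathbf e_0,y)$. Here $y$ is the sign of $G$ (take $y=1$ if $G=0$), and $a\in[0,1]$ solves
$$
\frac{sa}{1+e^{yag_0}}=|G| .
$$
Such an $a$ exists by the intermediate value theorem.

Let $n_0$ be the number of records so far. Each of $N$, $M$, $r+1$, $1/q$ and $1/v_N$ is at most $e^{C\Lambda}$. Hence
$$
|X_i'|\le e^{C\Lambda}(1+|X_i|),\qquad 1+|X_{i-1}|\le e^{C\Lambda}d_i(1+|X_i|),\qquad n_0\le e^{C\Lambda}(1+|X_0|).\tag{B.3}
$$
We will ensure $n_0\le n$, and pad the dataset to $n$ records with zero feature vectors.

**Lemma B.3.** *For $\lambda=1/n$, the minimizer of $L$ is $\bar\theta$.*

*Proof.* We check that every partial derivative of $nL$ vanishes at $\bar\theta$.

Along $\mathbf e_0$, this is the choice of $a$. Along a decoy coordinate, only the pairs from Step 3 contribute. They have equal logits and opposite entries, so they cancel.

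Any other coordinate is $c_l=(i-1)N+l$ for some $i$ and some $1\le l\le N$. Only the ridge term, the points of $X_i$ and the chain points of level $i$ contribute. By (B.1), these chain points have logits $\tau(1+\sigma)\pm(v_{l'}+\sigma v_{l'+1})$. The derivative, multiplied by $\bar\theta_{c_l}$, is therefore
$$
w\vartheta_l+wv_l\Big(\mathbf 1_{l<N}\big[A(v_l-v_{l+1})+B(v_l+v_{l+1})\big]-A(v_{l-1}-v_l)+B(v_{l-1}+v_l)\Big).
$$
This is zero by (B.2). $\square$

### B.4 What One Round Reveals

**Lemma B.4.** *Let $\varphi$ be any real-valued function. Sums run over the dataset.*

*(a) Let $1\le i\le r+1$ and $(i-1)N\le c<iN$. Let $K$ consist of $S_{i-1}$, the coordinates $\mathbf e_0,\dots,\mathbf e_c$, and any subset of $\bigcup_{c'}Z_{c',i}$. Then $\sum\varphi(x|_K,y)\,x$ is supported on $K\cup\{\mathbf e_{c+1}\}$.*

*(b) Let $0\le i\le r$. Then $\sum\varphi(x|_{S_i},y)\,xx^\top$ is a matrix supported on $S_i\cup\{u_i\}$ plus a linear combination of the projectors onto the sets $H_{c,i}$, $c>iN$.*

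*Proof.* (a) Since $K\subseteq S_i$, the weight is constant on each class of $X_i$ for each label. By (B1) and (B2), the class sum is supported on $u_0,\dots,u_{i-1}\in K$. So are the mirror points of level $i$.

The chain and decoy points of level $i$ come in pairs $b\pm\zeta$ with $b$ supported on $K$. Either $\zeta$ is supported on $K\cup\{\mathbf e_{c+1}\}$, or $\zeta|_K=0$. In the second case the two points have equal weights and $\zeta$ cancels.

All other records are supported on $S_{i-1}\cup\{u_{i-1}\}\subseteq K$.

(b) Records that do not come from $X_i$ are supported on $S_i\cup\{u_i\}$. On a class of $X_i$ with $h$ points, the weight is constant for each label, and
$$
\sum xx^\top=h\,bb^\top+\sum(x-b)(x-b)^\top .
$$
This uses (B2) if $i\ge1$, and $b=0$ if $i=0$. Now apply (B3). $\square$

The hard instances replace each feature $x$ by $Ux$, where $U$ is an orthogonal matrix that preserves every block and fixes $\mathbf e_0$. The minimizer is then $U\bar\theta$. By (b) with $i=0$, the covariance does not depend on $U$.

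We track a *state* $(i,c)$, initially $(1,0)$. A thin round moves it to $(i,c+1)$, and a full round moves it to $(i+1,iN)$. If a protocol uses fewer than $N$ rounds, at most $r$ of them full, then $i\le r+1$ and $(i-1)N\le c<iN$ throughout.

### B.5 The Proof of Theorem 2(i)

Take $d_i=mN$ for all $i$, and consider a protocol with fewer than $N$ rounds. We fix the columns of $U$ as it runs. In state $(i,c)$, the fixed columns are those indexed by $S_{i-1}$, by blocks $0,\dots,c$, and by some coordinates of the sets $Z_{c',i}$.

Suppose a query $V$ arrives. In each block $c'>c$, apply Gram–Schmidt to the components of the columns of $V$, against the columns already fixed. Assign the resulting directions to unused coordinates of $Z_{c',i}$. This uses at most $m$ coordinates per block.

The columns of $U^\top V$ are now known and are supported on a set $K$ as in Lemma B.4(a). Hence $V^\top Ux$ is a known function of $x|_K$.

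- In a thin round, fix the rest of block $c+1$ arbitrarily. By (a), this determines the answer.
- In a full round, fix all remaining columns indexed by $S_i\cup\{u_i\}$. For $c'>iN$, the image of the span of $H_{c',i}$ is the orthogonal complement, within block $c'$, of the fixed columns. By (a) and (b), the answer is again determined.

Every completion of $U$ is therefore consistent with all the answers. Treat the output $\widehat\theta$ as one more query column. Then $\widehat\theta\perp Uu_{r+1}$, while $U\bar\theta$ has component $1$ in that direction. So the protocol fails.

By (B.3), $\log n_0\le C_1(r+1)(qN+M+\log m)$ for an absolute constant $C_1$. Choose
$$
N=\Big\lfloor\frac{\log n}{2C_1(r+1)q}\Big\rfloor .
$$
The hypothesis on $n$ gives $N\ge2$ and $n_0\le n$. The round bound follows from $1/q\ge e^{\beta_rM-1}/2$. The dimension is $O((r+1)^2mN^2)$, as claimed. $\square$

### B.6 The Proof of Theorem 2(ii)

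**Parameters.** In state $(i,c)$, call the coordinates of the sets $H_{c',i}$ with $c'>c$ *hidden*. Each block has at most $h_i=1+\sum_{i'>i}d_{i'}$ of them.

Consider the hidden coordinates together with any $h_i$ coordinates from each $Z_{c',i}$. The number of records with a nonzero entry there is at most
$$
J_i=2|X_i'|+4(r+1)^2Ns_ih_i .
$$
Indeed, such a record comes from $X_i'$ or is a decoy point of level $i$. The number $J_i$ does not depend on $d_1,\dots,d_i$. We may therefore choose, just before Step 3,
$$
\zeta_i=\frac{\nu}{4J_i},\qquad d_i=\Big\lceil\frac{4NR^2h_i}{\zeta_i^2}\Big\rceil .
$$

By (B.3), the numbers $E_i=\log(1+|X_i|)+\log h_i$ satisfy $E_{r+1}=0$ and
$$
E_{i-1}\le C\big(E_i+\Lambda+\log(R/\nu)\big).
$$
Hence $\log n_0\le C_2^{r+1}(qN+M+\log(R/\nu))$ for an absolute constant $C_2$. Take $N=\lfloor\log n/(2C_2^{r+1}q)\rfloor$. The hypothesis on $n$ gives $N\ge2$ and $n_0\le n$. It remains to show that fewer than $N$ rounds do not suffice.

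**Ideal answers.** Let $U$ be a uniformly random permutation matrix preserving the blocks, and fix the coins of the protocol. Once a query is posed in state $(i,c)$, we disclose the positions of some coordinates. In a thin round these are the coordinates of block $c+1$. In a full round they are those of $S_i\cup\{u_i\}$.

Call a permutation *good* for the query $V$ if the rows of $V$ at its hidden positions have Frobenius norm at most $\zeta_i$. Here "hidden" refers to the state in which $V$ was posed.

The *ideal answer* is the exact answer under the first permutation $U'$, in a fixed order, that is good and agrees with all disclosures, including the current one. If there is no such $U'$, the ideal answer is zero.

Under ideal answers, each query is a function of the earlier disclosures. Given these, the hidden positions in a block are a uniformly random subset of size at most $h_i$, among at least $d_i$ positions. By Markov's inequality, $U$ fails to be good with probability at most
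$$
\frac{R^2h_i}{d_i\zeta_i^2}\le\frac1{4N}.
$$
We may project the output onto the ball of radius $M\le R$ and treat it as a last query. With probability at least $3/4$, the permutation $U$ is then good for all queries and for the output.

**Accuracy.** Suppose $U$ is good for $V$, so that $U'$ exists. Obtain $V^\circ$ from $V$ by zeroing the rows that are hidden under $U$ or $U'$. Then $\|V-V^\circ\|_F\le2\zeta_i$.

Under either permutation, at most $J_i$ records have an entry in the zeroed rows. Since $\varphi$ is $1$-Lipschitz and $\|x\|\le1$, replacing $V$ by $V^\circ$ changes each answer by at most $2\zeta_iJ_i/n$.

The exact answers to $V^\circ$ under $U$ and $U'$ coincide. To see this, note that each undisclosed position in the row support of $V^\circ$ holds a coordinate of some $Z_{c',i}$ under both permutations. The dataset is invariant under permutations of $Z_{c',i}$, so we may assume that $U$ and $U'$ agree at these positions. Lemma B.4 then applies as in Section B.5.

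The ideal answer is therefore within $4\zeta_iJ_i/n=\nu\lambda$ of the exact one.

**Conclusion.** The adversary returns the ideal answer whenever it is $\nu$-accurate, and the exact answer otherwise. With probability at least $3/4$, the run coincides with the ideal run and $|\widehat\theta^\top Uu_{r+1}|\le1/4$. In that case $\|\widehat\theta-U\bar\theta\|\ge3/4$. Averaging over the coins, some $U$ makes the protocol fail with probability at least $3/4$. $\square$

## C Proofs for Section 5

### C.1 Auxiliary Lemma

We use the accelerated scheme of Auslender and Teboulle (2006), with gradient errors treated as in d'Aspremont (2008). We include the short proof.

**Lemma C.1.** *Let $Q$ be compact and convex, let $P\succ0$, and suppose $aP\preceq\nabla^2L\preceq bP$ on $Q$, with $a>0$. Suppose gradients are available with error at most $\Delta/\operatorname{diam}Q$. From a point of $Q$ with optimality gap $\Gamma$, one can reach gap $\Gamma/2+\Delta$ with $\lceil3\sqrt{b/a}\,\rceil$ gradient queries, all in $Q$.*

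*Proof.* Let $\theta^\circ$ minimize $L$ on $Q$, and start at $x_0=z_0$. For $s\ge0$, put $\eta=2/(s+2)$ and $y=(1-\eta)x_s+\eta z_s$. With $\widetilde g$ the approximate gradient at $y$, set
$$
z_{s+1}=\arg\min_{z\in Q}\Big\{\widetilde g^\top z+\frac{b}{s+1}\|z-z_s\|_P^2\Big\},\qquad x_{s+1}=(1-\eta)x_s+\eta z_{s+1}.
$$
Smoothness and convexity give
$$
L(x_{s+1})\le(1-\eta)L(x_s)+\eta\Big[L(y)+\nabla L(y)^\top(z_{s+1}-y)+\frac b{s+1}\|z_{s+1}-z_s\|_P^2\Big].
$$
Write $D_s=\|z_s-\theta^\circ\|_P^2$. By the optimality of $z_{s+1}$, the bracket is at most $L(\theta^\circ)+\Delta+\frac b{s+1}(D_s-D_{s+1})$.

Thus $F_s=L(x_s)-L(\theta^\circ)-\Delta$ satisfies
$$
(s+1)(s+2)F_{s+1}\le s(s+1)F_s+2b(D_s-D_{s+1}).
$$
Summing, and using $D_0\le2\Gamma/a$, gives $F_S\le4b\Gamma/(aS^2)$. This is at most $\Gamma/2$ for $S\ge3\sqrt{b/a}$. $\square$

### C.2 Proof of Lemma 3

Write $\rho=\rho_{j-1}$, $\rho'=\rho_j$, $g=g_j$ and $h=\rho-g^2/\rho\in[0,\rho]$, so that $z_j=h\omega$. For $\theta$ in the cap,
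$$
\|\theta-z_j\|^2\le\rho'^2-2h\rho+h^2=g^2+(\rho-h)^2=\alpha_j^2 .
$$
Hence $|x^\top\theta|\le|x^\top z_j|+\alpha_j$ whenever $\|x\|\le1$.

The angle between $\theta$ and $\omega$ has cosine at least $\rho/\rho'$, so its sine is at most $g/\rho'$. The projection of $z_j$ onto the line through $\theta$ is $s\theta$ for some $s\in[0,1]$, because $h\le\|\theta\|$. It lies within $hg/\rho'$ of $z_j$. Hence $|x^\top z_j|\le|x^\top\theta|+hg/\rho'$.

By Lemma 1,
$$
\alpha_j+\frac{hg}{\rho'}=\frac{g(\rho'^2+\rho^2-g^2)}{\rho\rho'}=\frac{2g\rho}{\rho'}=2t .
$$
Now apply (3.1) to each record. The ridge term obeys both inequalities because $0\le\alpha_j\le2t$. $\square$

### C.3 Proof of Theorem 4

**The caps contain the path.** Suppose $\|\widehat\theta_{j-1}-\theta_{j-1}\|\le\xi$. If the protocol stops, then $\theta_{j-1}$ is interior to its ball and equals $\theta_*$. Otherwise $\|\theta_{j-1}\|\ge\rho_{j-1}-2\xi$.

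We have $\nabla L(\theta_{j-1})=-\chi\theta_{j-1}$ for some $\chi\ge0$. If $\chi=0$, then $\theta_j=\theta_{j-1}$. If $\chi>0$, convexity and $L(\theta_j)\le L(\theta_{j-1})$ give $\theta_{j-1}^\top(\theta_j-\theta_{j-1})\ge0$. In both cases, since $\rho_j\le2\rho_{j-1}$,
$$
\widehat\theta_{j-1}^\top\theta_j\ge(\rho_{j-1}-2\xi)^2-\xi\rho_j\ge\rho_{j-1}(\rho_{j-1}-6\xi)>0 .
$$
As $\|\widehat\theta_{j-1}\|\le\rho_{j-1}$, this shows $\theta_j\in Q_j$. So $\theta_j$ is the minimizer over $Q_j$. Since $\theta_r=\theta_*$, induction shows that the output is within $\xi\le\varepsilon$ of $\theta_*$.

**Conditioning.** Move a point of $Q_j$ towards $\rho_j\omega$ by the fraction $6\xi/(\rho_j-\rho_{j-1}+6\xi)$ of the way. It lands in the cap of Lemma 3. Since $\rho_j-\rho_{j-1}\ge\beta_{j-1}^2\rho_j/2$, it travels at most $24\xi/\beta_{j-1}^2\le1$.

By (3.1) and Lemma 3, the condition number on $Q_j$ relative to $\nabla^2L(z_j)$ is at most $e^{2t+2}$. On the first ball, (3.1) gives condition number at most $e^{2t}$ relative to $\nabla^2L(0)=\boldsymbol\Sigma/4+\lambda I$. An error of norm at most $\lambda/2$ in a symmetrized preconditioner multiplies these numbers by at most $3$.

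**Number of rounds.** Apply Lemma C.1 with $\Delta=2M\nu\lambda\le\lambda\xi^2/8$. The initial gap is at most $(M+1)^2$. After $J$ restarts it is at most $2^{-J}(M+1)^2+2\Delta$.

For $J=\lceil\log_2(4(M+1)^2/(\lambda\xi^2))\rceil$, this is at most $\lambda\xi^2/2$. Strong convexity then gives distance at most $\xi$. Each of the $r+1$ stages thus takes $O(e^tJ)$ rounds. The bound follows from $t=\beta_rM$ and $\beta_r^{-2}\le2r+4$. $\square$

### C.4 Proof of Corollary 5

If $\beta_rM\ge4$, then $r+1\le M^2$, and Theorem 2(i) gives $e^{\beta_rM}\le CM^{a+2}$. So in every case $\beta_rM\le(a+2)\log M+C$. Since $\beta_r^{-2}\le2r+4$, this forces $r=\Omega_a(M^2/\log^2M)$.

Conversely, $r=\lceil M^2/\log^2M\rceil$ gives $e^{\beta_rM}\le M$ by Lemma 1, and Theorem 4 applies. $\square$
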